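\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\jn}[1]{\|#1\|_{*}}

\title{Deep Physics-Informed Stochastic Configuration Machine:\\ Provable Feature Learning with Two Random Candidates per Node}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic configuration builds a network by drawing hidden nodes at random and keeping those that best reduce a residual. With one hidden layer, it can do no better than the random feature model formed by all of its candidates. We prove that depth removes this limitation. We introduce a deep variant of the physics-informed stochastic configuration machine in which the equation affects the hidden layers only through choices between two random sine nodes. Each layer of such choices multiplies a signal-to-noise ratio by a constant greater than one. We consider nonlinear elliptic equations on $\R^d$ that are contractive perturbations of a shifted Ornstein--Uhlenbeck operator and whose solutions have bounded spectral Barron norm. At every fixed accuracy in the Gaussian $H^2$ norm, the machine solves them with $O(d)$ nodes, $O(\log d)$ layers and $O(d)$ collocation points. The constants are exponential in a power of the inverse accuracy. The order of the node count is optimal for selection from pools of bounded size. For every $s$, there is a fixed accuracy at which shallow stochastic configuration, and unselected random networks of any depth, need $\Omega(d^s)$ candidates. We also exhibit linear equations that a deep machine solves with polynomial size, whereas unselected networks and all one-hidden-layer networks, even optimally trained ones, need $2^{\Omega(d)}$ nodes.
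\end{abstract}

\section{Introduction}

Randomized networks solve differential equations without backpropagation. Their hidden parameters are drawn at random, and their output weights come from least squares \citep{dwivedi}. In high dimension this has a cost. Networks with adapted hidden weights approximate the Barron class at a dimension-free rate, and no fixed linear space does \citep{barron}.

Stochastic configuration networks (SCNs) \citep{wang17} try to recover adaptivity by selection. Several candidates are drawn for each node, and the one that best reduces the residual is kept. The physics-informed stochastic configuration machine (PI-SCM) of \citet{song} applies this rule to the linearized residual of a nonlinear equation. Its theory gives convergence on a fixed collocation set, but does not quantify what selection gains over plain sampling. With one hidden layer the gain is limited, since $L$ nodes chosen from pools of size $T$ lie in the span of $LT$ random features. The five-dimensional experiment of \citet{song} suggests what is missing. There, a baseline that projects its weights onto the relevant directions is about a hundred times more accurate than PI-SCM.

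\citet{song} name higher dimensions and deep constructions as future work. \citet{wang18}, who introduced deep SCNs, ask for a theoretical explanation of the benefit of depth. Both lead to one question: \emph{can residual-based selection alone find the features on which a high-dimensional solution depends?} Appendix~\ref{app:related} discusses earlier work and the ideas we take from it.

We answer this question with a \textbf{deep PI-SCM}. The better of two random nodes is only slightly aligned with the residual. However, random combinations of many winners inherit this alignment, and a second selection increases it by the same factor. After $O(\log d)$ layers the aligned component dominates. We prove three results.

1. \textbf{Nonlinear equations with linearly many nodes.} For contractive perturbations of a shifted Ornstein--Uhlenbeck operator with solutions in a Barron ball, any fixed accuracy is reached with $O(d)$ nodes and two candidates per node (Theorem~\ref{thm:main}). The coefficients need no smoothness in $x$ and no low-dimensional structure.

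2. \textbf{Necessity of depth and of selection.} On this class, removing either ingredient forces an arbitrarily high power of $d$ as the fixed accuracy decreases. Moreover, every scheme with $T$ candidates per node needs $\Omega(d/\log T)$ nodes (Theorem~\ref{thm:lower}).

3. \textbf{An exponential separation.} On an explicit family of linear equations, selection learns a quadratic feature from independent collocation points. The resulting network is exponentially smaller than any unselected network or any one-hidden-layer network of the same accuracy (Theorem~\ref{thm:exp}).

\section{Preliminaries of Deep PI-SCM and Problem Statement}

\subsection{Network Architecture of Deep PI-SCM}

The basic block is a \emph{tower}, a fully connected sine network with input $z\in\R^{N_0}$ and widths $N_1\ge\dots\ge N_K\ge N_{K+1}=1$. Given a scale $\delta>0$, put $\mathbf h_0(z)=\delta z$. A candidate node for layer $k$ is
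\begin{equation}\label{eq:candidate}
h(z)=\sin\bigl(b+N_{k-1}^{-1/2}\,g\cdot\mathbf h_{k-1}(z)\bigr),\qquad g\sim\mathcal N(0,I_{N_{k-1}}),\quad b\sim U[0,2\pi).
\end{equation}
Each entry of the layer output $\mathbf h_k$ is chosen from two fresh independent candidates. The tower output is
\begin{equation}\label{eq:psi}
\psi=\mathbf h_{K+1}\big/\max\{|\nabla\mathbf h_{K+1}(0)|,\ \delta^{3/2}\}.
\end{equation}
The denominator only sets the range of the outgoing weights. Several towers may run in parallel. They feed a layer of unselected \emph{readout nodes} $\sin(b+\sum_i\omega_i\psi_i)$, with independent uniform weights $\omega_i$ and $b\sim U[0,2\pi)$. The approximation is a linear combination of readout nodes.

\subsection{Problem Statement}

Let $\gamma$ be the standard Gaussian measure on $\R^d$. We write $\|\cdot\|_p$ for the norm of $L^p(\gamma)$, and put $\|\cdot\|=\|\cdot\|_2$ and $\langle f,g\rangle=\int fg\,d\gamma$. Fix $\lambda\ge1$ and consider
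\begin{equation}\label{eq:pde}
F(u):=Au-H[u]=0,\qquad A=-\Delta+x\cdot\nabla+\lambda,\qquad H[u](x)=H(x,u,\nabla u,D^2u).
\end{equation}
The function $H$ is measurable and is available through point evaluations.

Errors are measured by $\|v\|_A=\|Av\|$. The operator $A$ acts as $k+\lambda$ on Hermite polynomials of degree $k$, so
\begin{equation}\label{eq:norms}
\|v\|\le\lambda^{-1}\|v\|_A,\qquad \|\nabla v\|\le(2\sqrt\lambda)^{-1}\|v\|_A,\qquad \|D^2v\|\le\|v\|_A .
\end{equation}
Here the Hessian carries the Frobenius norm $|\cdot|_F$. Thus $\|\cdot\|_A$ controls the $H^2(\gamma)$ norm uniformly in $d$. The objective is a network $\hat u$ with $\|\hat u-u^*\|_A\le\eps$, where $u^*$ solves (\ref{eq:pde}).

\section{Deep Physics-Informed Stochastic Configuration Machine}

\subsection{Node Construction}

A tower is built from a residual $e=F(u)$, a finite collocation set $\Omega$, and an input map $\Phi:\R^d\to\R^{N_0}$. Except in Theorem~\ref{thm:exp}, we use $\Phi(x)=x$. Let $\langle\cdot,\cdot\rangle_\Omega$ be the averaged inner product on $\Omega$, and let $\tilde e$ be $e$ minus its mean on $\Omega$. Of two candidates, we keep the one with the larger score
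\begin{equation}\label{eq:score}
\xi(h)=\|\tilde e\|_\Omega^2-\min_{\beta\in\R}\|\tilde e+\beta A(h\circ\Phi)\|_\Omega^2=\frac{\langle\tilde e,A(h\circ\Phi)\rangle_\Omega^2}{\|A(h\circ\Phi)\|_\Omega^2}.
\end{equation}
We set $0/0=0$ and break ties in favor of the first candidate. This is the one-node least-squares gain underlying the algorithm PI-SC-I of \citet{song}, with $A$ in place of the Jacobian. The residual stays fixed while the tower is built.

For small $\delta$, the score essentially ranks candidates by $|X\cot\varphi|$. Here $\varphi$ is the uniform phase of the candidate, and $X$ is an independent standard normal variable that measures its alignment with the residual. Let $(\varphi_*,X_*)$ be the better of two independent such pairs, and put
\[
\alpha_0=\E\cos^2\varphi_*,\qquad \alpha_1=\E X_*^2\cos^2\varphi_* .
\]
These are the factors by which a layer transmits noise and signal, respectively. Let $\mathsf F$ be the distribution function of $|X\cot\varphi|$. The winner has density $2\mathsf F(|X\cot\varphi|)$ relative to a single pair. Since $\mathsf F$ is strictly increasing on $[0,\infty)$ and $\E(X^2-1)=0$,
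\begin{equation}\label{eq:gain}
\alpha_1-\alpha_0=2\,\E\Bigl[\cos^2\varphi\,(X^2-1)\bigl(\mathsf F(|X\cot\varphi|)-\mathsf F(|\cot\varphi|)\bigr)\Bigr]>0 .
\end{equation}
We fix an absolute constant $\vartheta\in(0,1)$ with $\vartheta^2>\alpha_0/\alpha_1$.

\subsection{Global Correction}\label{sec:algorithm}

The machine starts from $u_0=0$ and runs for $J$ rounds. Fix $\sigma\in(0,1)$ and $\rho=\sqrt{1-\sigma^2}$. Round $t$ has three steps, each using fresh randomness.
\begin{enumerate}
\item Draw $m$ independent \emph{patches} $\Omega=\{\rho y+\sigma\nu_l\}_{l=1}^{N_p}$, where $y,\nu_1,\dots,\nu_{N_p}$ are independent with law $\gamma$. On each patch, build one tower for the residual $F(u_{t-1})$.
\item Add $n$ readout nodes, connected to all towers built so far, with $\omega_i\sim U[-1,1]$. Let $\cC_t$ be the set of combinations of all readout nodes built so far whose coefficient vector has Euclidean norm at most one.
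\item Starting from $u=u_{t-1}$, apply $I_c$ times the correction
\begin{equation}\label{eq:correction}
u\leftarrow\operatorname*{arg\,min}_{v\in\cC_t}\|F(u)+A(v-u)\|_{\Omega'}^2 .
\end{equation}
Each time, $\Omega'$ consists of $N_c$ new points drawn from $\gamma$. Call the result $u_t$.
\end{enumerate}

\begin{remark}
This is a variant of the algorithms of \citet{song} and \citet{wang18}, and our upper bounds concern this variant. Its tower weights are Gaussian, its collocation points come in patches, and its linearization is frozen at $A$. Output weights are norm-constrained and are fitted only after the towers are complete. As in those algorithms, no hidden weight is optimized. The equation enters the hidden layers through one binary choice per tower node.
\end{remark}

\subsection{Hidden Parameter Scale Selection}\label{sec:scales}

For a tower accuracy $\kappa$ and a failure probability $\eta$, both in $(0,1/2]$, we use
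\begin{equation}\label{eq:widths}
N=\lceil C_0(\kappa\eta)^{-3}\rceil,\qquad K=\min\{k:\vartheta^k\le(NN_0)^{-1}\},\qquad N_k=\lceil N\vartheta^{k-K}\rceil\quad(1\le k\le K),
\end{equation}
where $C_0$ is a large absolute constant. The widths decrease geometrically, because a stronger signal needs fewer nodes to carry it. A tower therefore has $O(N^2N_0)$ nodes and $O(\log(NN_0))$ layers. The scale $\delta$ is an inverse polynomial in $d$. The remaining parameters are specified in Appendix~\ref{app:main}.

\subsection{Approximation Property in High Dimension}

We now state the assumptions and the main theorem. All proofs are in Appendix~\ref{app:proofs}.

\begin{assumption}\label{ass:H}
Uniformly in $x$, the function $H$ is Lipschitz in $u$, $\nabla u$ and $D^2u$, with constants $L_0$, $L_1$ and $L_2$ satisfying $L_0/\lambda+L_1/(2\sqrt\lambda)+L_2\le q<1$.
\end{assumption}

\begin{assumption}\label{ass:barron}
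Equation (\ref{eq:pde}) has a solution $u^*(x)=\int\sin(w\cdot x+b)\,d\mu(w,b)$, where $\mu$ is a signed measure on $\R^d\times[0,2\pi)$ with $\int(1+|w|)^3\,d|\mu|\le1$.
\end{assumption}

Assumption~\ref{ass:H} covers $-\Delta u+x\cdot\nabla u+u+f(x,u)=0$ whenever $f$ is nondecreasing and $L_0$-Lipschitz in $u$, for any $L_0$: take $\lambda=1+L_0$. It also covers Bellman equations with controlled drift bounded by $L_1<2\sqrt\lambda$, and some fully nonlinear equations. The bound $1$ in Assumption~\ref{ass:barron} is a normalization.

\begin{theorem}\label{thm:main}
There is a constant $C=C(\lambda,q)$ with the following property. Let $d\ge1$ and $\eps,\eta\in(0,1/2]$, and put $C_1=(C/(\eps\eta))^C$ and $C_2=e^{C_1}$. The parameters of deep PI-SCM can be chosen, depending only on $\lambda,q,d,\eps,\eta$, so that it uses at most
\[
C_1d+C_2\ \text{hidden nodes},\qquad C\log\frac d{\eps\eta}\ \text{layers},\qquad C_2d\ \text{collocation points},
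\]
and so that, for every equation satisfying Assumptions~\ref{ass:H} and~\ref{ass:barron},
\[
\mathbb P\bigl(\|u_J-u^*\|_A\le\eps\bigr)\ge1-\eta .
\]
\end{theorem}

\begin{remark}
The derivatives in (\ref{eq:score}) and (\ref{eq:correction}) propagate forward by the chain rule, and the size of the least-squares problems does not depend on $d$. For fixed $\eps$ and $\eta$, training therefore takes $\poly(d)$ arithmetic operations and function evaluations.
\end{remark}

\section{Comparison with Shallow and Unselected Networks}

The lower bounds concern linear equations $Au=f$, which satisfy Assumption~\ref{ass:H} with $q=0$. They hold already in $L^2(\gamma)$, and they allow arbitrary output weights on all hidden nodes. We call a network \emph{unselected} if its hidden nodes are independent of the equation. Its depth, activations and weight distribution are otherwise arbitrary.

\subsection{Barron Solutions: Results and Analysis}

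For an even integer $s\ge2$ and a unit vector $a$, put
\[
u_a(x)=\frac{\cos(\sqrt s\,a\cdot x)}{(1+\sqrt s)^3},\qquad \eps_s=\frac{(s/e)^{s/2}}{2(1+\sqrt s)^3\sqrt{s!}} .
\]
Each $u_a$ satisfies Assumption~\ref{ass:barron}.

\begin{theorem}\label{thm:lower}
Let $a$ be uniform on the unit sphere. Suppose that a method applied to $Au=Au_a$ achieves $\|\hat u-u_a\|\le\eps_s$ with probability at least $1/2$.
\begin{enumerate}
\item[(a)] Suppose that it uses an unselected network with $M$ nodes, or one hidden layer whose weight directions are chosen from $M$ candidates drawn independently of $a$. Then $M\ge\frac18(d/s)^s$.
\item[(b)] Suppose that $s=2$, and that its $L$ hidden nodes are determined by a random seed independent of $a$ together with $L$ choices from $\{1,\dots,T\}$, where $T\ge2$. Then $L\ge cd/\log T$ for $d\ge d_0$, where $c>0$ and $d_0$ are absolute constants.
\end{enumerate}
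\end{theorem}

Part (a) applies to all three algorithms of \citet{song}, with $M$ the total budget of candidates. Adapting the range rescales a candidate without changing its direction. Part (b) allows any depth and any selection rule, and it includes deep PI-SCM. Hence the linear dependence on $d$ in Theorem~\ref{thm:main} cannot be improved.

\subsection{Nonlinear Features: Results and Analysis}

Let $d=2D$ and write $x=(x',x'')\in\R^D\times\R^D$. For an orthogonal matrix $O$, put
\[
\chi_O(x)=x'\cdot Ox'',\qquad u_O=\chi_O+\sin\chi_O .
\]
For the equation $Au=Au_O$ we use a single tower, whose input $\Phi$ is a layer of unselected sine nodes. It is followed by a readout layer and one correction. The readout range and the radius of the coefficient ball are now polynomially large. All collocation points are independent draws from $\gamma$.

\begin{theorem}\label{thm:exp}
There are absolute constants $c>0$ and $d_0$ such that the following statements hold.
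\begin{enumerate}
\item[(a)] Let $\eps,\eta\in(0,1/2]$. With parameters that do not depend on $O$, this machine achieves $\|\hat u-u_O\|_A\le\eps$ with probability at least $1-\eta$. For fixed $\lambda$, it uses $\poly(d/(\eps\eta))$ nodes and collocation points, and its depth is at most a constant times $\log(d/(\eps\eta))$.
\item[(b)] If $d\ge d_0$, every sum of $L$ ridge functions $f_j(w_j\cdot x)\in L^2(\gamma)$ within $L^2(\gamma)$ distance $1/4$ of $u_O$ has $L\ge2^{cd}$.
\item[(c)] Let $d\ge d_0$, and let $O$ be diagonal with independent uniform signs. Every unselected network that achieves $\|\hat u-u_O\|\le1/4$ with probability at least $1/2$ has at least $2^{cd}$ nodes.
\end{enumerate}
\end{theorem}

\section{Conclusion}

In one hidden layer, selection gains at most the size of the candidate pool. When it is repeated through logarithmically many layers, its effect compounds, and two candidates per node suffice to learn features. For the equations considered here, this gives the optimal order of nodes on the Barron class at fixed accuracy. On an explicit family, it gives an exponential advantage over every shallow network.

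Several questions remain. Our towers operate at small amplitude, the constant $C_2$ is very large, and we make no claim about practical speed. We have not proved that logarithmic depth is necessary. Bounded domains, inverse problems, and a correction after every node also lie outside the present analysis.

\appendix
\section*{APPENDIX}

\section{Extended Background and Related Work}\label{app:related}

\noindent\textbf{Randomized and Greedy Solvers.} \citet{mehmood} and \citet{ming} give recent approximation bounds for unselected random features. \citet{xu} obtain optimal greedy rates with random candidate pools, using a pool size that is exponential in $d$. \citet{linghu} adapt random features to high-dimensional equations by explicit screening and subspace estimation. The theorems of \citet{wang17,wang18} assume that nodes satisfying a contraction inequality have been found, and do not bound the cost of finding them. To our knowledge, no superpolynomial advantage of stochastic configuration over unselected networks has been proved before.

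\noindent\textbf{Limits of Random Features.} The dimension argument in Theorems~\ref{thm:lower}(a) and~\ref{thm:exp}(c) is standard; see \citet{barron} and \citet{yehudai}. \citet{malach} show that pruning neurons from one random layer is equivalent to using random features, and \citet{ferre} prove further lower bounds for such pruning. The target in Theorem~\ref{thm:exp} is a Gaussian version of the inner-product example of \citet{daniely}. The main novelty here lies in the upper bounds.

\noindent\textbf{Feature Learning.} \citet{dkktz} use gradients of a smoothed target to learn multi-index models from queries in time $\poly(d)2^{\poly(1/\eps)}$. Our patches and Lemma~\ref{lem:capture} adapt this idea. Their algorithm computes the relevant subspace explicitly, whereas ours may only choose between random nodes. \citet{nichani} show that a gradient step can learn the image of the target under a kernel operator. Theorem~\ref{thm:exp}(a) obtains this kind of feature by selection. That selection reshapes a sampling covariance is the principle of covariance matrix adaptation \citep{hansen}; in a tower, the next layer inherits the covariance without an update rule. Assumption~\ref{ass:H} is a nearness condition in the sense of \citet{campanato}, and our count of rounds is an energy increment argument in the style of \citet{frieze}.

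\section{Proofs of the Approximation and Separation Theorems}\label{app:proofs}

Throughout, $C$ denotes constants that depend only on $\lambda$ and $q$. For a smooth function $h$, let $h^\circ(z)=h(z)-h(0)-\nabla h(0)\cdot z$.

\subsection{Amplification in a Tower}

\begin{lemma}\label{lem:tower}
Fix $e$, $\Omega$ and a smooth map $\Phi$, and build a tower with the widths (\ref{eq:widths}). Let $Q\ge N_0/(\kappa\eta)$ bound $|\tilde e|$, $|\Phi|$, $|D\Phi|_F$ and $|A\Phi|$ on $\Omega$. Put $\hat G=\langle\tilde e,A\Phi\rangle_\Omega\in\R^{N_0}$. There is $C'=C'(\lambda)$ such that, if $\delta\le Q^{-C'}$, the following statements hold with probability at least $1-\eta$.
\begin{enumerate}
\item[(i)] The vector $v=\nabla\psi(0)$ satisfies $|v|\le1$, and $\|D^2\psi\|_{\op}\le\delta^{1/4}$ everywhere.
\item[(ii)] If $|\hat G|\ge1/Q$, then $\min_\pm\bigl|v\pm\hat G/|\hat G|\bigr|\le\kappa$.
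\end{enumerate}
\end{lemma}

\begin{proof}
No constant below depends on $\delta$, and $C'$ is chosen last. The quantities $N$, $4^K$ and the number of nodes are all at most $Q^C$.

\emph{Step 1: bounds valid for every selection.} Let $W_k$ be the $2N_k\times N_{k-1}$ matrix whose rows are the vectors $N_{k-1}^{-1/2}g$ of all candidates in layer $k$. These matrices are independent, and the standard Gaussian bound gives $\E\|W_k\|_\op\le1+\sqrt{2N_k/N_{k-1}}$. Put $\Lambda_k=\prod_{j\le k}(1+\|W_j\|_\op)$. Then $\E\Lambda_{K+1}\le CN4^K$, so $\Lambda_{K+1}\le Q^C$ with probability at least $1-\eta/4$.

Let primes denote derivatives along a unit direction. The chain rule gives
\[
|\mathbf h_k'|\le\|W_k\|_\op|\mathbf h_{k-1}'|,\qquad |\mathbf h_k''|\le\|W_k\|_\op|\mathbf h_{k-1}''|+\|W_k\|_\op^2|\mathbf h_{k-1}'|^2 .
\]
Hence $|\mathbf h_k'|\le\delta\Lambda_k$ and $|\mathbf h_k''|\le k\delta^2\Lambda_k^2$. The same bounds hold for rejected candidates. Whatever choices are made, every candidate therefore satisfies
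\begin{equation}\label{eq:small}
|\nabla h|\le\delta Q^C,\qquad\|D^2h\|_\op\le\delta^2Q^C\qquad\text{everywhere}.
\end{equation}
Together with (\ref{eq:psi}), this proves (i).

\emph{Step 2: an ideal tower.} Assume $|\hat G|\ge1/Q$ and put $a=\hat G/|\hat G|$. We build a second tower from the same draws $(g,b)$, using a different selection rule. Let $V_k=D\mathbf h_k(0)$ be its Jacobians, and define
\[
p_k=V_ka,\qquad a_k=\frac{V_k^\top p_k}{|p_k|^2},\qquad U_k=V_k-p_ka_k^\top,\qquad r_k=\frac{|U_k|_F^2}{|p_k|^2}.
\]
Then $a\cdot a_k=1$, $U_ka=0$ and $U_k^\top p_k=0$. Initially $a_0=a$ and $r_0=N_0-1$.

For a candidate in layer $k$, let $\varphi$ be the argument of the sine in (\ref{eq:candidate}) at $z=0$, modulo $2\pi$. Put $X=g\cdot p_{k-1}/|p_{k-1}|$ and $Z=U_{k-1}^\top g/|p_{k-1}|$. Given the earlier layers, $\varphi$ is uniform, $X$ is standard normal, and $Z$ is a centered Gaussian vector with $\E|Z|^2=r_{k-1}$ and $a\cdot Z=0$. The three are independent, because $b$ is uniform and $U_{k-1}^\top p_{k-1}=0$. Moreover,
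\begin{equation}\label{eq:slope}
\nabla h(0)=\ell_{k-1}\cos\varphi\,(Xa_{k-1}+Z),\qquad \ell_k:=N_k^{-1/2}|p_k| .
\end{equation}
The ideal rule keeps the candidate with the larger $|X\cot\varphi|$. The winners $(\varphi_j,X_j)$ of a layer are then independent copies of $(\varphi_*,X_*)$. Conditionally on them, the vectors $Z_j$ are independent and keep their Gaussian law.

\emph{Step 3: geometric decay of the noise.} In layer $k\le K$, put $\Sigma_0=\sum_j\cos^2\varphi_j$ and $\Sigma_1=\sum_jX_j^2\cos^2\varphi_j$. By (\ref{eq:slope}), $p_k=\ell_{k-1}(X_j\cos\varphi_j)_j$, which is nonzero almost surely. Also $V_k=p_ka_{k-1}^\top+Y$, where $Y$ has rows $\ell_{k-1}\cos\varphi_j\,Z_j^\top$. It follows that
\[
a_k-a_{k-1}=\frac1{\Sigma_1}\sum_jX_j\cos^2\varphi_j\,Z_j,\qquad U_k=\Bigl(I-\frac{p_kp_k^\top}{|p_k|^2}\Bigr)Y .
\]
Averaging over the $Z_j$ alone gives
\begin{equation}\label{eq:recursion}
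\E_Z\,r_k\le\frac{\Sigma_0}{\Sigma_1}\,r_{k-1},\qquad \E_Z|a_k-a_{k-1}|^2\le\frac{r_{k-1}}{\Sigma_1}.
\end{equation}

Call layer $k$ good if $\Sigma_0\le\vartheta^2\Sigma_1$ and $\Sigma_1\ge\alpha_1N_k/2$. Since $\alpha_0<\vartheta^2\alpha_1$, Chebyshev's inequality shows that this fails with probability at most $C/N_k$. Let $\mathcal G_k$ be the event that layers $1,\dots,k$ are good, so that $\mathbb P(\mathcal G_K)\ge1-C/N$. By (\ref{eq:recursion}) and (\ref{eq:widths}),
\[
\E[r_k;\mathcal G_k]\le N_0\vartheta^{2k},\qquad \E\bigl[|a_k-a_{k-1}|;\mathcal G_k\bigr]\le C\Bigl(\frac{N_0\vartheta^{2k}}{N_k}\Bigr)^{1/2}\le\frac{C\vartheta^{k/2}}N .
\]
Thus $\E[r_K;\mathcal G_K]\le N^{-2}$ and $\E[|a_K-a|;\mathcal G_K]\le C/N$. On $\mathcal G_K$ we also have $\ell_k^2\ge(\alpha_1/2)^k\delta^2/N_0$, so $\ell_k\ge\delta Q^{-C}$ for all $k\le K$.

Consider the single winner $(\varphi,X,Z)$ of layer $K+1$. The density of $(\varphi,X)$ is at most twice that of an unselected pair. By this and Markov's inequality, with probability at least $1-CN^{-1/3}$ the event $\mathcal G_K$ holds and
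\[
|X|,\ |\cos\varphi|\ge N^{-1/3},\qquad|Z|\le N^{-2/3},\qquad|a_K-a|\le N^{-1/3}.
\]
The gradient (\ref{eq:slope}) of the final node then has length at least $\delta Q^{-C}\ge\delta^{3/2}$. It is parallel to $a_K+Z/X$, which lies within $2N^{-1/3}$ of $a$. Hence $\min_\pm|v\pm a|\le4N^{-1/3}$. For large $C_0$, the ideal tower therefore satisfies $\mathcal G_K$ and (ii) with probability at least $1-\eta/4$.

\emph{Step 4: the two towers coincide.} Conditioning on $\varphi$ and distinguishing whether $|\cot\varphi|\le\delta^{1/8}$, we see that $|X\cot\varphi|$ falls in a given interval of length $2\delta^{1/4}$ with probability at most $C\delta^{1/8}$. A union bound gives the following with probability at least $1-\eta/4$. Every candidate of the ideal tower has $|\sin\varphi|\ge\delta^{1/4}$, and at every node the two values of $|X\cot\varphi|$ differ by at least $\delta^{1/4}$.

For any candidate, $A(h\circ\Phi)=\lambda\sin\varphi+\nabla h(0)\cdot A\Phi+A(h^\circ\circ\Phi)$, and
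\[
A(h^\circ\circ\Phi)=\lambda h^\circ(\Phi)+\nabla h^\circ(\Phi)\cdot(A-\lambda)\Phi-\operatorname{tr}\bigl(D\Phi^\top D^2h(\Phi)D\Phi\bigr).
\]
By (\ref{eq:small}), the last expression is $O(\delta^2Q^C)$ on $\Omega$. Since $\tilde e$ has mean zero on $\Omega$,
\[
\sqrt{\xi(h)}=\frac{|\hat G\cdot\nabla h(0)|+O(\delta^2Q^C)}{\lambda|\sin\varphi|+O(\delta Q^C)}=\frac{|\hat G|\,\ell_{k-1}}\lambda\,|X\cot\varphi|+O(\delta^{3/2}Q^C).
\]
The main terms of two competing candidates differ by at least $\delta^{5/4}Q^{-C}$. For large $C'$, this exceeds the sum of their error terms. Hence (\ref{eq:score}) makes the ideal choice at every node, and by induction on the layers the two towers are equal.
\end{proof}

\subsection{Auxiliary Estimates}

Put $\cJ_v=|v|+|\nabla v|+|D^2v|_F+|Av|$ and $\jn v=\|\cJ_v\|_8$. We have
\[
A\sin P=(\lambda+|\nabla P|^2)\sin P+\cos P\,(A-\lambda)P .
\]
This identity, the chain rule and H\"older's inequality give, whenever $\jn{P-P'}\le1$,
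\begin{equation}\label{eq:sine}
\|\sin P-\sin P'\|_A\le C(1+\jn{P'})^2\jn{P-P'},\qquad\|\cJ_{\sin P}\|_4\le C(1+\jn P)^2 .
\end{equation}

\begin{lemma}\label{lem:ls}
Let $\cC=\{\sum_{j\le L}\beta_jh_j:|\beta|\le r\}$ with $r\ge1$, and let $\Pi$ be the projection onto $\cC$ in $\|\cdot\|_A$. Suppose $\|Ah_j\|_4\le Q$ and $\|f\|_4\le Q$. Let $\hat v$ minimize $\|Av-f\|_{\Omega'}$ over $\cC$, where $\Omega'$ consists of $N_c$ independent points from $\gamma$. Then
\[
\E\|\hat v-\Pi A^{-1}f\|_A^2\le6r^2LQ^2N_c^{-1/2}.
\]
\end{lemma}

\begin{proof}
The empirical versions of $\langle Ah_i,Ah_j\rangle$ and $\langle Ah_j,f\rangle$ have variance at most $Q^4/N_c$. Hence the supremum over $\cC$ of the sampling error in $\|Av\|^2-2\langle Av,f\rangle$ has mean at most $3r^2LQ^2N_c^{-1/2}$. The excess of $\|A\hat v-f\|^2$ over its minimum on $\cC$ is at most twice this supremum. Since $\cC$ is convex, the excess is at least $\|\hat v-\Pi A^{-1}f\|_A^2$.
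\end{proof}

For a symmetric matrix $0\preceq B\preceq I$, define $\Gamma_Bf(x)=\E_{\nu\sim\gamma}f(Bx+\sqrt{I-B^2}\,\nu)$. By Mehler's formula, $\Gamma_B$ acts as $B^{\otimes k}$ on the Hermite coefficient tensor of degree $k$. Therefore it commutes with $A$, and
\begin{equation}\label{eq:monotone}
0\preceq B\preceq B'\preceq I\quad\Longrightarrow\quad0\preceq\Gamma_B\preceq\Gamma_{B'}\preceq I .
\end{equation}
For $E_w(x)=\exp(iw\cdot x+|w|^2/2)$, direct computation gives $\Gamma_BE_w=E_{Bw}$.

The next lemma relates the direction seen on a patch to the correlation of the residual with plane waves.

\begin{lemma}\label{lem:capture}
Let $R\ge2$, $\sigma=1/R$ and $e\in L^2(\gamma)$. Put $G(y)=\E_{\nu\sim\gamma}[e(\rho y+\sigma\nu)\nu]$. Then $\|G\|\le\|e\|$. Moreover, if $|w|\le R$, $0\preceq B\preceq I$ and $\theta=(I-B)w$, then
\[
\bigl|\langle e,A(I-\Gamma_B)\exp(iw\cdot x)\rangle\bigr|\le CR^3\|\theta\cdot G\|_{4/3}.
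\]
\end{lemma}

\begin{proof}
Bessel's inequality gives $|G(y)|^2\le\E_\nu e(\rho y+\sigma\nu)^2$, and the first claim follows.

Write $\Gamma_\rho=\Gamma_{\rho I}$. Gaussian integration by parts gives $\nabla\Gamma_\rho e=(\rho/\sigma)G$. The adjoint of $\theta\cdot\nabla$ is $\partial^*=\theta\cdot x-\theta\cdot\nabla$. It raises the Hermite degree by one, so $A\partial^*=\partial^*(A+1)$ and $\Gamma_\rho\partial^*=\rho\,\partial^*\Gamma_\rho$. For any $w'\in\R^d$, it follows that
\[
\langle e,A\partial^*E_{w'}\rangle=\rho^{-1}\langle\Gamma_\rho e,\partial^*(A+1)E_{w'/\rho}\rangle=\sigma^{-1}\langle\theta\cdot G,(A+1)E_{w'/\rho}\rangle .
\]
If $|w'|\le|w|$, then $|w'|^2/\rho^2\le|w|^2+4/3$, and so $\|(A+1)E_{w'/\rho}\|_4\le CR^2\exp(|w|^2/2)$. The points $w_s=Bw+s\theta$, $0\le s\le1$, satisfy $|w_s|\le|w|$ and $\frac d{ds}E_{w_s}=i\partial^*E_{w_s}$. Integrating in $s$ and using H\"older's inequality yields
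\[
|\langle e,A(E_w-E_{Bw})\rangle|\le CR^3\exp(|w|^2/2)\|\theta\cdot G\|_{4/3}.
\]
Dividing by $\exp(|w|^2/2)$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Parameters.} With sufficiently large constants, set
\begin{gather*}
R=\lceil C\eps^{-2}\rceil,\qquad\sigma=1/R,\qquad J=R^2,\qquad\kappa=R^{-10},\qquad I_c=\lceil C\log R\rceil,\\
m=\lceil CJ\kappa^{-4}/\eta\rceil,\qquad\eta'=\frac{\eta}{CJ(m+I_c)},\qquad\upsilon=\frac\kappa{CR^2Jm}.
\end{gather*}
Each tower has accuracy $\kappa/2$ and failure probability $\eta'$. Choose $n$ so that $n$ uniform points form a $\upsilon$-net of $[-1,1]^{Jm}\times[0,2\pi)$, in the maximum norm, with probability at least $1-\eta'$. A union bound over a grid allows $n\le(C/\upsilon)^{2(Jm+1)}/\eta'$.

We write $\bar C$ for quantities bounded by a fixed polynomial in $n,J,m,1/\kappa$ and $1/\eta'$. They do not depend on $d$. We take $N_c=\bar C$ and $N_p=\bar Cd$, and finally $\delta=(\bar Cd)^{-C}$, small enough for Lemma~\ref{lem:tower} and for $d\delta^{1/4}\le\upsilon$. The stated counts of nodes, layers and points follow from these choices and Section~\ref{sec:scales}.

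\paragraph{Exact corrections.} By Assumption~\ref{ass:H} and (\ref{eq:norms}), $\|H[u]-H[v]\|\le q\|u-v\|_A$. In particular $u^*$ is the only solution in the domain of $A$, and
\begin{equation}\label{eq:coercive}
(1-q)\|u-u^*\|_A^2\le\langle F(u),A(u-u^*)\rangle,\qquad\|F(u)-F(v)\|\le2\|u-v\|_A .
\end{equation}
The sets $\cC_0=\{0\}\subset\cC_1\subset\cdots$ are convex and compact. Let $\Pi_t$ be the projection onto $\cC_t$ in $\|\cdot\|_A$. The map $u\mapsto\Pi_tA^{-1}H[u]$ is a $q$-contraction. Its fixed point $\bar u_t$ satisfies
\begin{equation}\label{eq:vi}
\langle F(\bar u_t),A(\bar u_t-v)\rangle\le0\quad(v\in\cC_t),\qquad\|\bar u_t-u^*\|_A\le\frac{\dist_A(u^*,\cC_t)}{1-q}.
\end{equation}
The first inequality characterizes the projection. The second follows from $\|\bar u_t-\Pi_tu^*\|_A\le q\|\bar u_t-u^*\|_A$. Assumption~\ref{ass:barron} gives $\jn{u^*}\le C$, so $\|\bar u_t\|_A\le C$ and $\|F(\bar u_t)\|\le C$.

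\paragraph{Comparison functions.} Let $u^R$ be obtained from $u^*$ by restricting $\mu$ to $|w|\le R$. Then $\|u^R\|_A\le C$ and $\|u^*-u^R\|_A\le C/R$. With $v_i=\nabla\psi_i(0)$, define
\[
S_t=\frac1m\sum_{i\le tm}v_iv_i^\top,\qquad B_t=S_t(S_t+\kappa^2I)^{-1},\qquad\tilde u_t=\Gamma_{B_t}u^R\quad(t\ge1),\qquad\tilde u_0=0 .
\]
The matrices $B_t=I-\kappa^2(S_t+\kappa^2I)^{-1}$ increase with $t$. By (\ref{eq:monotone}), $\tilde u_t-\tilde u_{t-1}=\mathcal D_tu^R$ for operators $\mathcal D_t\succeq0$ that commute with $A$ and satisfy $\sum_t\mathcal D_t\preceq I$. Since $\mathcal D_t^2\preceq\mathcal D_t$,
\begin{equation}\label{eq:energy}
\sum_{t=1}^J\|\tilde u_t-\tilde u_{t-1}\|_A^2\le\|u^R\|_A^2\le C .
\end{equation}

\paragraph{One round.} Call round $t$ successful if all its towers satisfy Lemma~\ref{lem:tower}(i) and
\begin{gather}
|\langle F(u_{t-1}),A(u^R-\tilde u_t)\rangle|\le CR^4\sqrt\kappa,\label{eq:a}\\
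\dist_A(\tilde u_t,\cC_t)\le\kappa,\label{eq:b}\\
\|u_t-\bar u_t\|_A\le\kappa.\label{eq:c}
\end{gather}
The last two inequalities also hold for $t=0$. We condition on successful earlier rounds and show that round $t$ fails with probability at most $\eta/J$.

We first record a moment bound. Lemma~\ref{lem:tower}(i) gives $\jn{\psi_i^\circ}\le Cd\delta^{1/4}\le C\upsilon$. A readout node equals $\sin P$ with
\begin{equation}\label{eq:readout}
P=\varphi+\sum_i\omega_i\,v_i\cdot x+\sum_i\omega_i\psi_i^\circ,
\end{equation}
where, given the towers, $(\omega,\varphi)$ is uniform on $[-1,1]^{tm}\times[0,2\pi)$. Thus $\jn P\le CJm$. Suppose the towers feeding $\cC_t$ satisfy Lemma~\ref{lem:tower}(i). Then (\ref{eq:sine}) and the pointwise bound $|H[u]-Au^*|\le C\cJ_{u-u^*}$ give
\begin{equation}\label{eq:fourth}
\|Au\|_4+\|H[u]\|_4\le\bar C\qquad(u\in\cC_t).
\end{equation}

\emph{Proof of (\ref{eq:a}).} Let $e=F(u_{t-1})$. The earlier rounds give $\|e\|\le C$ and $\|e\|_4\le\bar C$. Let $G$ be as in Lemma~\ref{lem:capture}. On a patch with parameter $y$, we have $\hat G=(1+\lambda)\sigma\tilde G$, where $\tilde G$ is the empirical covariance of $e(\rho y+\sigma\nu_l)$ and $\nu_l$. Each patch point has law $\gamma$, so the Cauchy--Schwarz inequality gives
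\[
\E|\tilde G-G(y)|\le C\|e\|_4\sqrt{d/N_p}.
\]
By Markov's inequality, with probability at least $1-2\eta'$, we have $|\tilde G-G(y)|\le\kappa^2/4$ and the bounds required in Lemma~\ref{lem:tower} hold with $Q=\bar Cd\ge2/(\sigma\kappa)$.

Define $a(y)=G(y)/|G(y)|$ if $|G(y)|\ge\kappa$, and $a(y)=0$ otherwise. In the first case $|\hat G|\ge1/Q$, and $\hat G/|\hat G|$ lies within $\kappa/2$ of $a(y)$. Hence, with probability at least $1-3m\eta'$, every tower of the round satisfies Lemma~\ref{lem:tower}(i), and $\min_\pm|v_i\pm a(y_i)|\le\kappa$ whenever $a(y_i)\ne0$.

Let $M=\int a(y)a(y)^\top d\gamma(y)$, and let $\hat M$ be the average of $a(y_i)a(y_i)^\top$ over the round. Then $\E|\hat M-M|_F^2\le1/m$. So $|\hat M-M|_F\le\kappa^2$ except with probability $1/(m\kappa^4)$.

On these events, take any $|w|\le R$ and put $\theta=(I-B_t)w=\kappa^2(S_t+\kappa^2I)^{-1}w$. Then $|\theta|\le R$ and $\theta^\top S_t\theta\le\kappa^2R^2/4$. Consequently
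\[
\theta^\top M\theta\le\kappa^2R^2+\theta^\top\hat M\theta\le3\kappa^2R^2+2\theta^\top S_t\theta\le4\kappa^2R^2 .
\]
Since $|\theta\cdot G|\le\kappa R+|G|\,|\theta\cdot a|$, H\"older's inequality gives
\[
\|\theta\cdot G\|_{4/3}\le\kappa R+\|G\|\,(R^2\,\theta^\top M\theta)^{1/4}\le CR\sqrt\kappa .
\]
Applying Lemma~\ref{lem:capture} and integrating against $\mu$ over $|w|\le R$ proves (\ref{eq:a}).

\emph{Proof of (\ref{eq:b}).} We have
\[
\tilde u_t(x)=\int_{|w|\le R}\exp\Bigl(-\tfrac12\bigl(|w|^2-|B_tw|^2\bigr)\Bigr)\sin(B_tw\cdot x+b)\,d\mu .
\]
Moreover $B_tw=\sum_i\omega_i^*v_i$ with $\omega_i^*=m^{-1}v_i\cdot(S_t+\kappa^2I)^{-1}w$, and $|\omega_i^*|\le R/(m\kappa^2)\le1$. With probability at least $1-\eta'$, every pair $(\omega^*,b)$ lies within $\upsilon$ of the pair $(\omega,\varphi)$ of some new readout node. By (\ref{eq:readout}) and (\ref{eq:sine}), that node lies within $CR^2Jm\upsilon\le\kappa$ of $\sin(B_tw\cdot x+b)$ in $\|\cdot\|_A$. Replace each sine in the integral by the first such node. The resulting coefficient vector has $\ell^1$ norm at most one, which proves (\ref{eq:b}).

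\emph{Proof of (\ref{eq:c}).} The correction (\ref{eq:correction}) minimizes $\|Av-H[u]\|_{\Omega'}$. By Lemma~\ref{lem:ls} and (\ref{eq:fourth}), each correction lies within $(1-q)\kappa/2$ of $\Pi_tA^{-1}H[u]$ with conditional probability at least $1-\eta'$. Also $\|u_{t-1}-\bar u_t\|_A\le C$. The contraction property then gives $\|u_t-\bar u_t\|_A\le Cq^{I_c}+\kappa/2\le\kappa$.

The total failure probability of the round is at most $(3m+1+I_c)\eta'+1/(m\kappa^4)\le\eta/J$.

\paragraph{Completion of the proof.} With probability at least $1-\eta$, all rounds succeed. By (\ref{eq:energy}), some $t\le J$ satisfies $\|\tilde u_t-\tilde u_{t-1}\|_A\le C/\sqrt J=C/R$. Decompose
\[
\bar u_{t-1}-u^*=(\bar u_{t-1}-\tilde u_{t-1})+(\tilde u_{t-1}-\tilde u_t)+(\tilde u_t-u^R)+(u^R-u^*),
\]
apply $A$, and pair with $F(\bar u_{t-1})$. The first term is at most $C\kappa$, by (\ref{eq:vi}) and (\ref{eq:b}). The second and fourth are at most $C/R$. The third is at most $C\kappa+CR^4\sqrt\kappa$, by (\ref{eq:a}), (\ref{eq:c}) and (\ref{eq:coercive}).

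Since $\kappa=R^{-10}$, (\ref{eq:coercive}) gives $\|\bar u_{t-1}-u^*\|_A^2\le C/R$. Finally $\bar u_{t-1}\in\cC_J$, so (\ref{eq:vi}) and (\ref{eq:c}) yield
\[
\|u_J-u^*\|_A\le\kappa+CR^{-1/2}\le\eps .
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $f,f'$ be independent copies of a bounded random element of a Hilbert space, and let $\Pi$ be a fixed orthogonal projection of rank at most $M$. The Cauchy--Schwarz inequality for the Hilbert--Schmidt inner product gives
\begin{equation}\label{eq:dimension}
\E\|\Pi f\|^2=\operatorname{tr}\bigl(\Pi\,\E[f\otimes f]\bigr)\le\bigl(M\,\E\langle f,f'\rangle^2\bigr)^{1/2}.
\end{equation}

Let $f_a=\mathrm{He}_s(a\cdot x)/\sqrt{s!}$, so that $\langle f_a,f_{a'}\rangle=(a\cdot a')^s$. The Hermite generating function shows that the degree-$s$ component of $u_a$ is $\pm2\eps_sf_a$. Let $\Pi$ project onto a subspace of the degree-$s$ Hermite polynomials that contains the degree-$s$ components of all hidden nodes. If $\|\hat u-u_a\|\le\eps_s$, then $\|f_a-\Pi f_a\|\le1/2$, and hence $\|\Pi f_a\|^2\ge3/4$. We also have
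\[
\E(a\cdot a')^{2s}\le(2s-1)!!\,d^{-s}\le(s/d)^s .
\]

(a) The degree-$s$ component of any ridge function in a unit direction $w$ is a multiple of $f_w$. In both cases, $\Pi$ can therefore be chosen independent of $a$ and of rank at most $M$. Conditioning on $\Pi$ and using (\ref{eq:dimension}) gives $3/8\le(M(s/d)^s)^{1/2}$, which implies the claim.

(b) We may assume $L\le d$ and $d\ge64$. Fix the seed. There are then at most $T^L$ possible projections, each of rank at most $L$. For each of them, $a\mapsto\|\Pi f_a\|$ is $2$-Lipschitz on the sphere. By (\ref{eq:dimension}), its mean is at most $(4L/d^2)^{1/4}\le1/2$. L\'evy's concentration inequality on the sphere gives $\mathbb P(\|\Pi f_a\|\ge\sqrt3/2)\le2\exp(-c'd)$ for an absolute constant $c'>0$. Hence $2T^L\exp(-c'd)\ge1/2$, and the claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:exp}}

Write $\chi=\chi_O$. For real $\omega$, conditioning on $x''$ gives
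\begin{equation}\label{eq:cf}
\int\exp(i\omega\chi)\,d\gamma=(1+\omega^2)^{-D/2}.
\end{equation}

\paragraph{Part (a).} Here ``polynomial'' means bounded by a polynomial in $d/(\eps\eta)$, uniformly in $O$. A fixed number of events are used below, and each is made to fail with probability at most a small multiple of $\eta$.

Taylor's formula gives $\|\iota^{-1}\sin(\iota\chi)-\chi\|_A\le\iota^2\poly(d)$ for $0<\iota\le1$. Fix an inverse polynomial $\iota$ that makes this at most $\eps/4$. By (\ref{eq:sine}), there is an inverse polynomial $\upsilon\le1/4$ such that
\begin{equation}\label{eq:goal}
\jn{P_1-\chi}\le3\upsilon,\quad\jn{P_2-\iota\chi}\le3\upsilon\quad\Longrightarrow\quad\|\sin P_1+\iota^{-1}\sin P_2-u_O\|_A\le\eps/2 .
\end{equation}

Let $\Phi_j(x)=\sin(b_j+\tau g_j\cdot x)$ for $j\le N_0$, where $g_j\sim\gamma$, $b_j\sim U[0,2\pi)$ and $0<\tau\le1$. The residual at $u=0$ is $e=-Au_O$. Both $e$ and $Ae$ are odd in $x'$ and odd in $x''$, and their $L^8(\gamma)$ norms are at most $\poly(d)$. Put $G_j=\langle e,A\Phi_j\rangle=\langle Ae,\Phi_j\rangle$. Averaging over $(g_j,b_j)$ gives
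\[
\Psi(x):=\E[G_j\Phi_j(x)]=\frac12\int Ae(y)\exp\bigl(-\tau^2|x-y|^2/2\bigr)\,d\gamma(y).
\]
Expand the exponential through order $\tau^4$. The only term that is odd in both $y'$ and $y''$ is $\tau^4(x'\cdot y')(x''\cdot y'')$. By rotation invariance and (\ref{eq:cf}),
\[
\int u_O(y)\,y'y''^\top d\gamma(y)=\Bigl(1+\frac1D\int\chi\sin\chi\,d\gamma\Bigr)O=(1+2^{-D/2-1})\,O .
\]
Since $A$ multiplies $y'_iy''_j$ by $\lambda+2$, we obtain
\[
\jn{\Psi+c_*\tau^4\chi}\le\tau^6\poly(d),\qquad c_*=\tfrac12(\lambda+2)^2(1+2^{-D/2-1})\ge1 .
\]
Here we used that the Taylor remainder of $\zeta\mapsto\exp(-\tau^2\zeta/2)$, and its first two derivatives, are bounded by $C\tau^6(1+\zeta)^3$ for $\zeta\ge0$.

Let $\Omega$ consist of $N_p$ independent points from $\gamma$, and let $\hat G=\langle\tilde e,A\Phi\rangle_\Omega$. Then
\[
\E\jn{N_0^{-1}G\cdot\Phi-\Psi}\le\poly(d)N_0^{-1/2},\qquad\E\jn{N_0^{-1}(\hat G-G)\cdot\Phi}\le\poly(d)N_p^{-1/2}.
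\]
The first bound follows from the eighth-moment inequality for independent sums, applied at each $x$ to the function and its derivatives, and Fubini's theorem. The second follows from the variance bound for each $\hat G_j$, using $\int e\,d\gamma=0$.

Choose an inverse polynomial $\tau$, and then polynomial $N_0$ and $N_p$. By Markov's inequality, with the required probability,
\[
\jn{\chi+(c_*\tau^4N_0)^{-1}\hat G\cdot\Phi}\le\upsilon,
\]
and $|\hat G|$, $\sum_j(1+|g_j|)$ and the quantities bounded by $Q$ in Lemma~\ref{lem:tower} are polynomial. Then $\sum_j\jn{\Phi_j}$ is polynomial as well. Since $\jn\chi\ge1$, the last display shows that $1/|\hat G|$ is also polynomial.

Both parts of Lemma~\ref{lem:tower} therefore apply with a polynomial $Q$. Put
\[
\bar\psi=\psi\circ\Phi-\psi(0)=v\cdot\Phi+\psi^\circ\circ\Phi .
\]
By the chain rule, $\jn{\psi^\circ\circ\Phi}$ is at most $\delta^{1/4}$ times a polynomial that does not depend on $\kappa$ or $\delta$. For suitable inverse polynomial $\kappa$ and $\delta$, one of the two numbers $\omega^*=\pm|\hat G|/(c_*\tau^4N_0)$ thus satisfies $\jn{\omega^*\bar\psi-\chi}\le2\upsilon$. Both $|\omega^*|$ and $\jn{\bar\psi}$ are polynomial.

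Choose a polynomial readout range that exceeds the bound on $|\omega^*|$. The readout nodes are $\sin(\varphi+\omega\bar\psi)$ with $(\omega,\varphi)$ uniform. With the required probability, polynomially many of them include pairs within any prescribed inverse polynomial distance of $(\omega^*,0)$ and of $(\iota\omega^*,0)$. These two nodes satisfy the hypothesis of (\ref{eq:goal}). The coefficient ball of radius $2/\iota$ therefore contains a network within $\eps/2$ of $u_O$.

Finally, (\ref{eq:sine}) gives polynomial $L^4$ bounds for all readout nodes. By Lemma~\ref{lem:ls} with $f=Au_O$, one correction on polynomially many points achieves error $\eps$. The size and depth bounds follow from Section~\ref{sec:scales}.

\paragraph{Part (b).} Regard functions of $(x',x'')$ as kernels of integral operators on the Gaussian space $L^2(\R^D)$. Then $\|\cdot\|$ is the Hilbert--Schmidt norm. For the operator $\mathcal K$ with kernel $\exp(i\chi)$, (\ref{eq:cf}) gives
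\[
\operatorname{tr}(\mathcal K\mathcal K^*)^2=\E\exp\bigl(i(x_1'-x_2')\cdot O(x_1''-x_2'')\bigr)=5^{-D/2},
\]
where the four vectors are independent standard Gaussians. So the kernel $\sin\chi$ has operator norm at most $5^{-D/8}$. Also $\|\sin\chi\|^2=(1-5^{-D/2})/2\ge0.49$ for large $D$.

By polarization, $\chi$ is a sum of $2D$ ridge functions. Hence some sum $f$ of $L+2D$ ridge functions satisfies $\|f-\sin\chi\|\le1/4$. Let $\Pi$ project onto functions that are polynomials of degree at most $k=100D$ in $x'$. Then
\[
\|(I-\Pi)\sin\chi\|^2\le k^{-1}\|\nabla_{x'}\sin\chi\|^2\le D/k,
\]
so $\|\Pi f-\sin\chi\|\le0.35$.

For fixed $x''$, a ridge function depends only on one linear form $w'\cdot x'$. Its image under $\Pi$ is a polynomial of degree at most $k$ in that form, with coefficients depending on $x''$. That kernel has rank at most $k+1$. The Eckart--Young theorem now gives
\[
0.35^2\ge0.49-(L+2D)(k+1)5^{-D/4},
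\]
which proves (b).

\paragraph{Part (c).} Let the network have $M$ nodes. Enlarge their span by the $D$ functions $x_j'x_j''$, and let $\Pi$ project onto the result. This projection is independent of $O$. Success implies $\|\Pi\sin\chi_O\|^2\ge0.49-1/16\ge0.4$.

If $O$ and $O'$ differ in $j$ signs, then (\ref{eq:cf}), applied coordinatewise, gives
\[
\langle\sin\chi_O,\sin\chi_{O'}\rangle=\tfrac12\bigl(5^{-j/2}-5^{-(D-j)/2}\bigr).
\]
For independent $O$ and $O'$, the mean square of this quantity is at most $(3/5)^D$. By (\ref{eq:dimension}), $0.2\le\bigl((M+D)(3/5)^D\bigr)^{1/2}$, which proves (c). \qed

\end{document}
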